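# The Cost of Averaging in Stochastic Gradient Descent for Smooth Linear Prediction Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) with a constant learning rate can return its last iterate or the average of its iterates. The known distribution-free bounds favor the average by a logarithmic factor. We show that for linear prediction with a smooth loss and a small learning rate, the worst-case order is the opposite. The last iterate satisfies a dimension-free bound with no logarithmic factor, and its constant is smaller than the exact worst-case constant of the average. Asymptotically, it needs between 1/2 and 9/16 as many examples to reach the same worst-case accuracy.

## 1. Introduction

Let $Q(w)=E\,\phi(w^\top X,Y)$ be the risk of a linear predictor, where $\phi$ is convex in its first argument and $\|X\|\le M$. Given i.i.d. examples, SGD computes

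$$w_0=0,\qquad w_t=w_{t-1}-\eta\,\phi'(w_{t-1}^\top X_t,Y_t)X_t .$$

Write $v_T=\frac1T\sum_{t<T}w_t$ for the average. When $(\phi')^2\le B$, Zhang (2004, Theorem 5.2) proved

$$E\,Q(v_T)\le\inf_w\Big[Q(w)+\frac{\|w\|^2}{2\eta T}\Big]+\frac12\eta BM^2. \tag{1}$$

His bound for $w_T$ has $\frac32+\ln(T+1)$ in place of the last $\frac12$. He nevertheless suggested that $w_T$ can be the better predictor. A randomly chosen iterate satisfies (1) and costs only $T/2$ steps on average, so $w_{T/2}$ should be roughly as good as $v_T$. His experiments show such a delay in the averaged learning curve.

We ask whether this half-time rule holds in the worst case: *how many examples does the last iterate need, relative to the average, for the same guarantee?* For smooth losses and $\eta\ln^{15}T\to0$, we prove

$$E\,Q(w_T)\le\inf_w\Big[Q(w)+(1+o(1))\frac{\|w\|^2}{4\eta T}\Big]+\Big(\frac9{16}+o(1)\Big)\eta BM^2. \tag{2}$$

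The half-time rule predicts the constants $1/4$ and $1/2$. We show that neither predicted constant can be beaten, and that (1) is tight.

Later work has mostly studied how much worse the last iterate is. Shamir and Zhang (2013) extended the logarithmic bound to general convex problems. Without smoothness a logarithmic loss is necessary (Harvey et al., 2019; Zamani & Glineur, 2025), unless the learning rate follows a special schedule (Jain et al., 2019). For general smooth convex losses, the bounds of Attia et al. (2025), Garrigos et al. (2025) and Schliserman and Koren (2026) all contain logarithms. Beretta et al. (2026) remove the logarithm in dimension one under additive i.i.d. noise.

The closest result is that of Grimmer and Shen (2026). They find the exact worst case for smooth convex objectives when the noise has variance $\sigma^2$ and its law may change with time. A constant learning rate then loses a logarithm. The best schedule has error $(1+o(1))\sigma R/\sqrt T$, where $R$ is the distance to a minimizer. For linear prediction with i.i.d. data, we obtain $(\frac34+o(1))\sigma R/\sqrt T$ with a constant learning rate. To our knowledge, even the distribution-free rate $O(1/\sqrt T)$ is new for this algorithm in logistic regression.

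The usual proofs compare the iterates with fixed vectors or earlier iterates. We compare them with a second process that runs at a slightly different speed.

## 2. Assumption and Normalization

**Assumption 2.1** *Each $\phi(\cdot,y)$ is non-negative and convex, with a $\beta$-Lipschitz derivative. Moreover, $\|X\|\le M$ and $Q(0)<\infty$.*

This covers every loss listed by Zhang (2004) except the hinge loss. A constant preconditioner can be absorbed by a change of variables.

Fix $T\ge3$ and a reference vector $u$. Let $g_t(w)=\phi'(w^\top X_t,Y_t)X_t$, and suppose $\|g_t(u)\|\le G$ almost surely. The vectors $\xi_t=g_t(u)-\nabla Q(u)$ are i.i.d. and centered. Let $\Sigma$ be their covariance and $\sigma^2=\operatorname{tr}\Sigma\le G^2$. Define

$$L=\eta\beta M^2+\frac1T,\qquad \rho=L^{1/6}\ln^{5/2}T,\qquad \Gamma=\frac{\|u\|^2}{\eta T}+\eta T\|\nabla Q(u)\|^2+\eta G^2 .$$

The letter $C$ denotes absolute constants, and $c>0$ is a sufficiently small absolute constant. Our aim is to show that $\rho\le c$ implies

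$$E\,Q(w_T)\le Q(u)+\frac{\|u\|^2}{4\eta T}+\frac9{16}\eta\sigma^2+C\rho\,\Gamma. \tag{3}$$

Until (3) is proved, we assume $\rho\le c$ and make three reductions.

- *$\eta=1$.* Replace $X$ by $\sqrt\eta X$ and each weight vector $w$ by $w/\sqrt\eta$.
- *The distribution has finite support.* The quantity $E\,Q(w_T)-Q(u)$ is the mean of a bounded function of $T+1$ independent examples. Apply (3) to the empirical distribution of $k$ examples, take expectations, and let $k\to\infty$. The $T+1$ draws have distinct indices with probability tending to one, and the empirical versions of $\sigma^2$ and $\nabla Q(u)$ converge.
- *$Q$ has bounded derivatives of every order at least two.* Convolve $\phi(\cdot,y)$ with a Gaussian, which preserves Assumption 2.1, and let its width tend to zero.

## 3. A Two-speed Difference Identity

Let $D(v,v')=Q(v)-Q(v')-\langle\nabla Q(v'),v-v'\rangle\ge0$ be the Bregman divergence of $Q$. Expanding the definition gives

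$$\langle a\nabla Q(v)-b\nabla Q(v'),v-v'\rangle=(a-b)(Q(v)-Q(v'))+aD(v',v)+bD(v,v'). \tag{4}$$

The case $b=0$ underlies the usual regret analysis. We shall use (4) with both $a$ and $b$ close to one.

For linear prediction, $\nabla^2Q\preceq H:=\beta\,EXX^\top$ everywhere, and $\operatorname{tr}H\le L$. Write $\|e\|_H^2=e^\top He$. Bounding $D(v\pm e,v')\ge0$ by Taylor's formula at $v$ yields

$$|\langle\nabla Q(v)-\nabla Q(v'),e\rangle|\le D(v,v')+\tfrac12\|e\|_H^2. \tag{5}$$

The same argument for a single example gives the standard inequality

$$\|\nabla Q(v)-\nabla Q(v')\|^2\le E\|g_t(v)-g_t(v')\|^2\le2LD(v,v'). \tag{6}$$

Put $f(v)=Q(v)-Q(u)$, $D(v)=D(v,u)$ and $q_t=Ef(w_t)$. Since $\|\nabla Q(u)\|^2\le\Gamma/T\le L\Gamma$, we have

$$|f(v)-D(v)|\le\frac\Gamma2+\frac{\|v-u\|^2}{2T}, \tag{7}$$

$$\|\nabla Q(v)\|^2\le2L\Gamma+4LD(v),\qquad E\|g_t(v)\|^2\le2\Gamma+4LD(v). \tag{8}$$

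## 4. Convergence in Continuous Time

Let $W$ be a Brownian motion with $\operatorname{Cov}(W_1)=\Sigma$. Consider

$$dx_t=-\nabla Q(x_t)\,dt-dW_t, \tag{9}$$

where $x_0$ is bounded and independent of $W$. Put $p(t)=Ef(x_t)$, $P(t)=\int_0^tp$ and $m(t)=E\|x_t-u\|^2$. By Itô's formula, $p$ and $m$ are continuously differentiable, and convexity gives

$$m'\le-2p+\sigma^2. \tag{10}$$

**Theorem 4.1** *For $0<s<t$,*

$$p(t)\le\frac{m(0)}{4t}+\frac9{16}\sigma^2, \tag{11}$$

$$p(t)-p(s)\le\frac{\sigma\sqrt{t-s}}{2s}\Big(2P(s)-2sp(s)+\frac{\sigma^2s}4\Big)^{1/2}. \tag{12}$$

*Proof.* Let $h\ge0$ be a bounded, piecewise continuous function of time, and $\theta(t)=\int_0^th$. Define

$$dx^\epsilon_t=-(1+\epsilon h)\nabla Q(x^\epsilon_t)\,dt-\sqrt{1+\epsilon h}\;dW_t,\qquad x_0^\epsilon=x_0 .$$

By a deterministic time change, $x_t^\epsilon$ has the law of $x_{t+\epsilon\theta(t)}$. Since $\nabla Q$ has bounded derivatives, $J_t=\partial_\epsilon x_t^\epsilon|_{\epsilon=0}$ exists in mean square and satisfies

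$$dJ_t=-\big(\nabla^2Q(x_t)J_t+h\nabla Q(x_t)\big)dt-\tfrac h2\,dW_t,\qquad J_0=0.$$

Differentiating $Ef(x_t^\epsilon)$ and $E\|x_t^\epsilon-u\|^2$ in $\epsilon$ gives

$$E\langle\nabla Q(x_t),J_t\rangle=\theta p',\qquad 2E\langle x_t-u,J_t\rangle=\theta m'. \tag{13}$$

Let $j(t)=E\|J_t\|^2$. Itô's formula, (13) and $\nabla^2Q\succeq0$ imply

$$j'\le-2h\theta p'+h^2\sigma^2/4. \tag{14}$$

First take $h=1$. Integration by parts gives

$$j(t)\le2P(t)-2tp(t)+\sigma^2t/4. \tag{15}$$

Adding the integral of (10), we get

$$j(t)+m(t)\le m(0)-2tp(t)+\tfrac54\sigma^2t.$$

On the other hand, $E\|J_t+x_t-u\|^2\ge0$, together with (13) and (10), gives

$$j(t)+m(t)\ge-tm'(t)\ge2tp(t)-\sigma^2t.$$

These two inequalities prove (11).

Next fix $\omega>0$. Take $h=1$ on $[0,s]$, and $\theta(\tau)=\sqrt{s^2+2\omega(\tau-s)}$ for $\tau>s$. After time $s$ we have $h\theta=\omega$ and $h\le\omega/s$. Thus (14) gives

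$$0\le j(t)\le j(s)-2\omega(p(t)-p(s))+\frac{\omega^2\sigma^2(t-s)}{4s^2}.$$

Optimizing over $\omega$ and using (15) proves (12). □

When $\sigma=0$ and $h=1$, we have $J_t=t\dot x_t$, and the argument reduces to the classical energy estimate for gradient flows. The constant $1/4$ is the known one for noiseless gradient descent (Drori & Teboulle, 2014). Couplings of diffusions at different speeds also appear in the study of heat flow (Kuwada, 2015). They help here because a change of speed by $\epsilon$ affects the risk to first order, while the noise mismatch has variance only about $\epsilon^2\sigma^2/4$.

## 5. Gaussian Approximation of the Noise

By (5), the noise only has to be approximated in the seminorm $\|\cdot\|_H$. The bound on $\operatorname{tr}H$ makes this possible in any dimension. We adapt the martingale embedding method of Eldan et al. (2020), with binary splitting in the manner of Dubins (1968). We then use the dyadic representation of partial sums familiar from private counting (Dwork et al., 2010).

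**Lemma 5.1** *Let $\Xi_t=\sum_{i\le t}\xi_i$. For each $n$, there is a coupling of $\xi_1,\dots,\xi_n$ with $W$ such that $E\|\Xi_t-W_t\|_H^2\le CLG^2\ln^3(2n)$ for all real $t\in[0,n]$.*

*Proof.* We first prove a claim. If $\zeta_1,\dots,\zeta_n$ are independent, centered, finitely supported vectors in the unit ball of $\mathbb R^N$, then $\zeta=\sum_i\zeta_i$ can be coupled with a centered Gaussian vector $Z$ of the same covariance so that

$$E(\zeta-Z)(\zeta-Z)^\top\preceq C\ln(2n)\,I. \tag{16}$$

*Embedding.* List the support of $\zeta_i$ by decreasing norm, and reveal successively whether $\zeta_i$ equals each point. At each stage, the conditional mean lies between two distinct possible next values. Move it along that segment by a standard scalar Brownian motion $b^i$ until it hits an endpoint.

This realizes $\zeta_i=\int_0^\infty v^i_t\,db^i_t$, independently over $i$. Here $v_t^i$ takes finitely many values, is a unit vector until a stopping time $\tau_i$, and is zero afterwards. The martingale stays in the unit ball, so $E[(\tau_i-t)_+\mid\mathcal F_t]\le1$. Repeated use of Markov's inequality gives $\Pr(\tau_i>2k)\le2^{-k}$. Hence $\sum_iE(\tau_i-t_*)_+\le1$ for $t_*=2\lceil\log_2(2n)\rceil$.

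*Covariance fluctuation.* Fix $t$, and let $V$ have columns $v_t^i$. Put $A=EVV^\top$ and $\Delta=VV^\top-A$. Independence gives $E\Delta^2\preceq\sum_iE(v^iv^{i\top})^2=A$. Also, $\Delta$ vanishes on $\ker A$ almost surely. Therefore

$$K=\int_0^\infty e^{-rA}\Delta e^{-rA}\,dr$$

is well defined, and $KA+AK=\Delta$.

Let $U=KA^{1/2}$. We use $\int_0^\infty Ae^{-2rA}dr\preceq I/2$ twice, the first time with the Cauchy–Schwarz inequality. For every vector $z$ this gives

$$E\|U^\top z\|^2\le\frac12\int_0^\infty E\|\Delta e^{-rA}z\|^2dr\le\frac14\|z\|^2. \tag{17}$$

*Coupling.* The matrix $F=A^{1/2}+U$ satisfies $FF^\top=VV^\top+UU^\top$. Thus $[V,U]=[0,F]O$ for an orthogonal matrix $O$, which can be chosen as a Borel function of $(t,V_t)$.

Let $b=(b^i)_{i\le n}$, and let $b'$ be an independent standard Brownian motion in $\mathbb R^N$. The last $N$ coordinates of $\int O\,d(b,b')$ form a standard Brownian motion $b''$, by Lévy's theorem. We have

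$$V\,db-A^{1/2}db''=U\,db''-U\,db'.$$

Since $A$ is deterministic, $\int_0^{t_*}A^{1/2}db''$ is Gaussian. By (17), its difference from $\int_0^{t_*}V\,db$ has second moment matrix at most $t_*I$.

Define $Z$ by adding to this Gaussian an independent centered Gaussian of covariance $\int_{t_*}^\infty A\,dt$. Both the added vector and $\int_{t_*}^\infty V\,db$ have mean squared norm at most one. This proves (16).

*Partial sums.* Let $I$ now range over the dyadic intervals contained in $\{1,\dots,n\}$, and put $k=1+\lfloor\log_2n\rfloor$. Apply (16), after scaling, to the vectors $(1_{i\in I}\,\xi_i)_I$, whose norms are at most $2G\sqrt k$.

The covariance of the resulting $Z=(Z_I)_I$ forces the $Z_{\{i\}}$ to be i.i.d. $N(0,\Sigma)$, with $Z_I=\sum_{i\in I}Z_{\{i\}}$. Use the $Z_{\{i\}}$ as the increments of $W$, and interpolate by independent Brownian bridges.

Each prefix is a disjoint union of at most $k$ dyadic intervals. So for every unit vector $z$ and integer $t\le n$,

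$$E\langle z,\Xi_t-W_t\rangle^2\le CG^2k^2\ln(2n).$$

The bound extends to real $t$ because $z^\top\Sigma z\le G^2$. Summing over an eigenbasis of $H$, weighted by the eigenvalues, completes the proof. □

## 6. Convergence Analysis of the Last Iterate

Put $\Lambda=\Gamma\ln T$ and $\delta=(L\ln^3T)^{1/2}$, so that $\rho=\delta^{1/3}\ln^2T$. For an integer $1\le n\le T+1$, let $s=T+1-n$, and start (9) from the law of $w_s$. We compare this diffusion with the $n$ iterates $w_s,\dots,w_T$.

### 6.1. Preliminary Risk Bounds

We first need crude bounds, in which a logarithm is harmless. They follow from the suffix argument of Zhang (2004) and Shamir and Zhang (2013).

**Lemma 6.1** *We have $|p(t)-ED(x_t)|\le C\Gamma$ for $t\le2n$, and*

$$\sum_{t=s}^TED(w_t)+\int_0^{2n}ED(x_t)\,dt\le Cn\Lambda .$$

*Proof.* Let $d_t=ED(w_t)$ and $\mu_t=E\|w_t-u\|^2$. If $v$ is $u$ or one of $w_0,\dots,w_t$, then convexity and (8) give

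$$E\|w_{t+1}-v\|^2\le E\|w_t-v\|^2-2(q_t-Ef(v))+2\Gamma+4Ld_t. \tag{18}$$

With $v=u$, (7) yields $\mu_{t+1}\le(1+1/T)\mu_t+3\Gamma-d_t$. Hence, for $t\le T$,

$$\mu_t\le CT\Gamma,\qquad |q_t-d_t|\le C\Gamma,\qquad \sum_{i\le T}d_i\le CT\Gamma.$$

Similarly, (10) and (7) give $m'\le m/T+2\Gamma-2ED(x_t)$. On $[0,2T+2]$ we therefore have $m\le CT\Gamma$ and $|p-ED(x_t)|\le C\Gamma$, and the integral of $ED(x_t)$ is at most $CT\Gamma$. This proves the first assertion, and also the second when $s<T/2$.

Now fix $T/2\le t\le T$, and let $\bar d_k$ be the mean of $d_{t-k+1},\dots,d_t$. Sum (18) from $t-k$ to $t$ with $v=w_{t-k}$. This gives $(1-2L)\bar d_{k+1}\le d_{t-k}+C\Gamma$. Since $k\bar d_k=(k+1)\bar d_{k+1}-d_{t-k}$, it follows that

$$\bar d_k\le(1+2L/k)\,\bar d_{k+1}+C\Gamma/k.$$

Iterating over $k=1,\dots,t$, with $L\ln T\le1$ and $\bar d_{t+1}\le C\Gamma$, gives $d_t\le C\Lambda$.

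If $s\ge T/2$, this bounds the sum and shows that $p(0)\le C\Lambda$. Itô's formula for $\|x_t-x_0\|^2$ gives $P(2n)\le2np(0)+n\sigma^2$, which bounds the integral. □

### 6.2. Comparison of Cumulative Risks

We now bound the cumulative risk of SGD from above by a slightly slower diffusion, and from below by a slightly faster one.

**Lemma 6.2** *For every integer $0\le k\le n$,*

$$\Big|\sum_{t<k}q_{s+t}-P(k)\Big|\le C\delta n\Lambda .$$

*Proof.* Shift indices so that $w_s$ is called $w_0$. Take $\epsilon\in\{\delta,-\delta\}$, $a=1-\epsilon$ and $b=1-2\epsilon$.

*Step 1: additive noise.* Using the same examples as SGD, define

$$y_0=w_0,\qquad y_{t+1}=y_t-a\nabla Q(y_t)-\sqrt b\,\xi_{t+1}.$$

Write $g_{t+1}(w_t)=\nabla Q(w_t)+\xi_{t+1}+\nu_{t+1}$. The vector $\nu_{t+1}$ is conditionally centered, and $E\|\nu_{t+1}\|^2\le2L\,ED(w_t)$ by (6). With $\gamma_t=\nabla Q(w_t)-a\nabla Q(y_t)$, the increment of $E\|w_t-y_t\|^2$ equals

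$$-2E\langle\gamma_t,w_t-y_t\rangle+E\|\gamma_t\|^2+E\|\nu_{t+1}+(1-\sqrt b)\xi_{t+1}\|^2 .$$

By (4) and (6),

$$\langle\gamma_t,w_t-y_t\rangle\ge\epsilon(f(w_t)-f(y_t))+D(y_t,w_t),$$

$$\|\gamma_t\|^2\le4a^2LD(y_t,w_t)+2\delta^2\|\nabla Q(w_t)\|^2 .$$

Since $4a^2L\le2$, the terms in $D(y_t,w_t)$ can be dropped. By (8), $L\le\delta^2$ and $|1-\sqrt b|\le2\delta$, the remaining errors total at most $C\delta^2(\Gamma+ED(w_t))$. Summing and applying Lemma 6.1, we obtain

$$\epsilon\sum_{t<k}E\big(f(w_t)-f(y_t)\big)\le C\delta^2n\Lambda. \tag{19}$$

*Step 2: Gaussian noise.* Only the law of $y$ matters in (19). We may therefore realize $y$ with the coupling of Lemma 5.1, taken independent of $y_0$. This coupling need not respect the order of time, so we argue pathwise.

Let $z_0=y_0$ and $dz_t=-b\nabla Q(z_t)dt-\sqrt b\,dW_t$. Then $z_t$ has the law of $x_{bt}$. Set $y_t=y_{\lfloor t\rfloor}$ for real $t$, and define

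$$e_t=\sqrt b\,(\Xi_t-W_t)-a(t-\lfloor t\rfloor)\nabla Q(y_t).$$

The path $y+e-z$ starts at zero and is absolutely continuous, with derivative $-(a\nabla Q(y)-b\nabla Q(z))$. By (4),

$$-\tfrac12\tfrac d{dt}\|y+e-z\|^2=\epsilon(f(y)-f(z))+aD(z,y)+bD(y,z)+\langle a\nabla Q(y)-b\nabla Q(z),e\rangle .$$

The last term equals

$$a\langle\nabla Q(y)-\nabla Q(z),e\rangle+\epsilon^2\langle\nabla Q(z)-\nabla Q(u),e/\epsilon\rangle+\epsilon\langle\nabla Q(u),e\rangle .$$

By (5), it is at least

$$-aD(z,y)-\delta^2D(z)-2\|e\|_H^2+\epsilon\langle\nabla Q(u),e\rangle.$$

From (6) and (8) we have $\|\nabla Q(y)\|^2\le8L(D(y,z)+D(z)+\Gamma)$. Combine this with Lemma 5.1, $E(\Xi_t-W_t)=0$ and $\|\nabla Q(u)\|^2\le L\Gamma$. The result is

$$E\|e\|_H^2+|E\langle\nabla Q(u),e\rangle|\le CL\,ED(y,z)+C\delta^2(ED(z)+\Gamma).$$

As $L$ is small, the term $b\,ED(y,z)$ absorbs the first error. Take expectations, integrate over $[0,k]$, apply Lemma 6.1, and add (19). This gives

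$$\epsilon\Big(\sum_{t<k}Ef(w_t)-\frac{P(bk)}b\Big)\le C\delta^2n\Lambda. \tag{20}$$

*Step 3: restoring the speed.* By Lemma 6.1, a suitable $\tilde P(t)=P(t)+C\Gamma t$ is non-decreasing on $[0,2n]$, with values in $[0,Cn\Lambda]$. Moreover,

$$P(bk)/b-P(k)=\tilde P(bk)/b-\tilde P(k).$$

For $\epsilon=\delta$, this is at most $(1/b-1)\tilde P(k)\le C\delta n\Lambda$. For $\epsilon=-\delta$, it is at least $(1/b-1)\tilde P(k)\ge-C\delta n\Lambda$. The two cases of (20) now prove the lemma. □

### 6.3. A Convergence Bound without the Logarithm

We pass from cumulative risks to the last iterate through suffixes of dyadic length, a decomposition also used by Schliserman and Koren (2026). Inequality (12) makes the loss at each scale so small that the total is negligible.

**Theorem 6.1** *Under Assumption 2.1, let $u$ satisfy $\|\phi'(u^\top X,Y)X\|\le G$ almost surely. If $\rho\le c$, then*

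$$E\,Q(w_T)\le Q(u)+\frac{\|u\|^2}{4\eta T}+\frac9{16}\eta\sigma^2+C\rho\,\Gamma .$$

*Proof.* We keep the normalization $\eta=1$. Let $\bar q_k$ be the mean of $q_{T-k+1},\dots,q_T$. Put $r=\lceil\delta^{-2/3}\rceil$. Then $4\le r\le T+1$, because $\delta$ is small and $\delta^2\ge1/T$. Let $K$ be the largest power of two with $rK\le T+1$.

For a power of two $k<K$, apply Lemma 6.2 with $n=rk$ at the times $n-2k$, $n-k$ and $n$. This gives

$$\bar q_k-\bar q_{2k}\le\frac1{2k}\int_{n-2k}^{n-k}\big(p(t+k)-p(t)\big)dt+C\delta r\Lambda .$$

In the integral, $t\ge n/2$. Lemma 6.1 gives $P(t)\le Cn\Lambda$ and $p(t)\ge-C\Gamma$. By (12), the integrand is at most $C\Lambda\sqrt{k/n}$. Hence

$$\bar q_k-\bar q_{2k}\le C\Lambda(r^{-1/2}+\delta r)\le C\delta^{1/3}\Lambda. \tag{21}$$

Next apply Lemma 6.2 with $n=T+1$, so that $x_0=0$. Since $n/K<2r$ and $n-K\ge(1-1/r)T$, (11) gives

$$\bar q_K\le\frac{\|u\|^2}{4(n-K)}+\frac9{16}\sigma^2+C\delta r\Lambda\le\frac{\|u\|^2}{4T}+\frac9{16}\sigma^2+C\delta^{1/3}\Lambda .$$

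Finally, $q_T=\bar q_1$. Adding at most $\log_2T$ instances of (21) gives a total error of $C\delta^{1/3}\Gamma\ln^2T=C\rho\Gamma$. □

We now return to a general $\eta$. When the derivative of the loss is bounded, the bound takes the form (2), and $Q$ need not have a minimizer.

**Corollary 6.1** *Under Assumption 2.1, if $(\phi')^2\le B$ and $\rho\le c$, then*

$$E\,Q(w_T)\le\inf_w\Big[Q(w)+(1+C\rho)\frac{\|w\|^2}{4\eta T}\Big]+\Big(\frac9{16}+C\rho\Big)\eta BM^2 .$$

*Proof.* Let $C_0$ be the constant of Theorem 6.1, and decrease $c$ so that $8C_0c\le1$. Let $u$ minimize $Q(w)+(1+8C_0\rho)\|w\|^2/(4\eta T)$. Then $\|\nabla Q(u)\|\le\|u\|/(\eta T)$. With $G^2=BM^2$, we get $\Gamma\le2\|u\|^2/(\eta T)+\eta BM^2$. Substitute this in the theorem. □

For example, take logistic regression, fix $R$ and $M$, and let $\eta=2R/(3M\sqrt T)$. Then

$$E\,Q(w_T)\le\min_{\|w\|\le R}Q(w)+\Big(\frac34+o(1)\Big)\frac{RM}{\sqrt T},$$

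uniformly over distributions and dimensions. The best choice of $\eta$ in (1) gives the constant $1$.

## 7. The Worst-case Effect of Averaging

A comparison of two upper bounds does not show that averaging hurts, so we also need lower bounds. We use the Huber loss $\psi(w^\top X-Y)$, scaled so that $\psi(x)=x^2/2$ for $|x|\le1$ and $\psi(x)=|x|-1/2$ otherwise. Thus $B=\beta=1$.

Consider all distributions, in any dimension, for which $\|X\|\le1$ and $Q$ has a minimizer of norm at most $R$. Let

$$\mathcal E_{\rm avg}=\inf_{\eta>0}\ \sup\ \big(E\,Q(v_T)-\min Q\big),$$

where the supremum is over these distributions. Define $\mathcal E_{\rm last}$ in the same way with $w_T$.

**Theorem 7.1** *If $T,R\to\infty$ and $R\ln^{15}T/\sqrt T\to0$, then*

$$\mathcal E_{\rm avg}=(1+o(1))\frac R{\sqrt T},\qquad \Big(\frac1{\sqrt2}-o(1)\Big)\frac R{\sqrt T}\le\mathcal E_{\rm last}\le\Big(\frac34+o(1)\Big)\frac R{\sqrt T}.$$

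*Proof.* The upper bounds follow from (1) with $\eta=R/\sqrt T$, and from Corollary 6.1 with $\eta=2R/(3\sqrt T)$. For the lower bounds we use two orthogonal coordinates, whose excess risks add. All $o(1)$ terms are uniform in $\eta$.

*A slow coordinate.* Suppose that $(X,Y)=(e_2,R-1)$ with probability $\pi$, and that $X\perp e_2$ otherwise. Each update has size at most $\eta$, and $\psi(x)\ge|x|-1/2$. So for both $w_T$ and $v_T$, this coordinate contributes an expected excess risk of at least

$$\pi\,(R-3/2-\pi\eta T). \tag{22}$$

If $\eta\le R/(8\sqrt T)$, take $\pi=4/\sqrt T$ and $X=0$ otherwise. Then (22) is at least $R/\sqrt T$ for large $R$. From now on, assume $\eta>R/(8\sqrt T)$.

*A noisy coordinate.* Put $a=\sqrt{R/T}$, $b=\sqrt a$ and $K=\eta T+R+2$, and fix $r\in[0,R-1]$. Let $X=e_1$. Let $Y=r+1$ with probability $b$, $Y=-K$ with probability $(1-a)/2$, and $Y=K$ otherwise.

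The interval $|w|\le K-1$ contains all the iterates, and on it

$$Q'(w)=-a+b\min\{(w-r)_+,2\}.$$

The minimizer is $r+b$, and $Q(w)-\min Q\ge a(r-w)$.

Let $\zeta_t=1$ if $Y_t=-K$, and $\zeta_t=-1$ otherwise. Then $E\zeta_t=-a$ and $\psi'(w_{t-1}-Y_t)\ge\zeta_t$. Define

$$z_0=r,\qquad z_t=(z_{t-1}+\eta\zeta_t)_+,\qquad \Delta=\max_{t\le T}(w_t-r)_+ .$$

Induction gives $r-w_t\ge z_t-\Delta$.

We show that $\Delta$ is negligible. Above $r+1$ we have $Q'\ge b/2$. By Hoeffding's lemma, $\exp(bw_t/\eta)$ is a supermartingale during each excursion above $r+1$. There are at most $T$ excursions, and each starts at or below $r+1+\eta$. The maximal inequality gives $\Pr(\Delta>1+\eta+\eta x/b)\le Te^{-x}$. Therefore

$$aE\Delta\le a+\eta b(2+\ln T)=o(\eta).$$

We use two lower bounds on $Ez_t$. The first is $Ez_t\ge(r-a\eta t)_+$. Its right side vanishes beyond $t_0=8T/\sqrt R=o(T)$.

For the second, let $S_t=\sum_{i\le t}\zeta_i$ and $Z_t=\max_{0\le s\le t}S_s$. Reversing time gives $Ez_t\ge\eta EZ_t$. The gambler's ruin formula gives $\Pr(Z_\infty\ge k)=\big(\frac{1-a}{1+a}\big)^k$, so $aEZ_\infty=(1-a)/2$ and $Ee^{aZ_\infty}\le2$. Also $Z_\infty-Z_t\le(S_t+Z'_\infty)_+$, where $Z'_\infty$ is a copy of $Z_\infty$ independent of $S_t$. Using $ax_+\le e^{ax}$ and $Ee^{aS_t}\le e^{-a^2t/2}$, we obtain

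$$aEz_t\ge\eta\Big(\frac{1-a}2-2e^{-a^2t/2}\Big)=(1-o(1))\frac\eta2\qquad(t\ge t_0). \tag{23}$$

*The average.* Use the noisy coordinate alone, with $r=R-1$. Apply the first bound for $t<t_0$ and (23) afterwards:

$$E\,Q(v_T)-\min Q\ge\frac aT\sum_{t<T}Ez_t-aE\Delta\ge\frac{(R-1)^2}{2\eta T}+(1-o(1))\frac\eta2\ge(1-o(1))\frac R{\sqrt T}.$$

*The last iterate.* Use the slow coordinate with probability $\pi=R/(2\eta T)\le4/\sqrt T$, and otherwise the noisy coordinate with $r=0$. The minimizer has norm at most $R$. The noisy coordinate receives at least $t_0$ updates with probability tending to one. Conditioning on their number and using (22) and (23), we get

$$E\,Q(w_T)-\min Q\ge\frac{R(R-3)}{4\eta T}+(1-o(1))\frac\eta2\ge(1-o(1))\frac R{\sqrt{2T}}. \qquad\square$$

The number of examples needed for a given accuracy scales with the square of these constants. The ratio between the two methods therefore lies asymptotically in $[1/2,\,9/16]$. The same examples, with $\eta$ a small or a large multiple of $R/\sqrt T$, show that the constant $1/4$ in (2) is sharp and that $9/16$ cannot be lowered below $1/2$.

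Theorem 7.1 concerns uniform averaging and the worst distribution. On particular problems, such as well-conditioned ones, averaging can still be much better (Polyak & Juditsky, 1992).

## 8. Conclusion

For smooth linear prediction with a small constant learning rate, the last iterate of SGD loses no logarithmic factor, and its worst-case guarantee is strictly better than that of the average. Zhang's half-time rule is correct up to a factor of at most $9/8$ in the number of examples.

We have not determined the exact ratio within $[1/2,9/16]$. The error term $\rho$ decays slowly, so the comparison of constants is asymptotic. The proof uses smoothness and does not cover the hinge loss.
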